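# A Convergent Algorithm of Bounded Path Length for Online Nonconvex Empirical Risk Minimization under Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient flow of an analytic function converges along a path of finite length, but may stop at a local minimum. Random search with a threshold is global, but only reaches a prescribed accuracy, and its analysis assumes mixing data. We show that global optimality and finite length can be obtained together, even when the data are generated by feedback. For every real-analytic regression model with bounded regressors and sub-Gaussian martingale noise, one deterministic algorithm stays within $O(\log t/t)$ of the global minimum of the empirical risk. Its expected total path length is bounded by a constant that does not depend on how the regressors are chosen. The estimates therefore converge with probability 1, without convexity, stationarity, mixing, excitation or identifiability. For ergodic data, the limit is an exact minimizer of the expected risk. The proof combines a uniform Hilbert basis theorem with an extension of nested convex body chasing to nonconvex sets. We also prove that the result fails for infinitely differentiable models.

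**Key Words:** ERM, self-convergence, nonconvex, feedback, analytic models, nested set chasing

## 1 Introduction

A learning algorithm inside a control loop influences its own data. The observations need not be stationary, and they may never determine the parameter. One still wants estimates that fit the data and settle down. Convergence that holds whatever the regressors do is called *self-convergence*.

For linear stochastic regression, Lai and Wei [3] proved consistency of least squares under a weak excitation condition. Nassiri-Toussi and Ren [4] showed that least squares can diverge without excitation. Guo [2] proved that suitably weighted least squares is self-convergent, and used this in adaptive control. For nonlinear models, consistency theorems such as that of Lai [5] require excitation. Wang and Guo [1] treated nonconvex empirical risk minimization (ERM) by combining random search with gradient descent. For stationary \*-mixing data, their algorithm stops at a point with excess risk at most a prescribed $\epsilon>0$.

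Finite path length is stronger than convergence, and it is known in two settings. The first is a fixed analytic or o-minimal objective. Kurdyka [6], extending work of Łojasiewicz, bounded the length of gradient curves, and Tadić [7] proved convergence of stochastic gradient methods to a critical point. Daniilidis and Drusvyatskiy [8] obtained finite length for sets that move definably in time. The second setting is an arbitrary decreasing sequence of convex sets. Bansal et al. [9] showed that such a sequence can be followed with bounded movement, and sharper bounds appear in [10, 11]. Ho et al. [12] applied this to robust control, where the path length of the estimates enters the performance bound.

However, none of these results covers a nonconvex model under feedback. The sets of nearly optimal parameters are then disconnected, their descriptions grow with the sample, and they can shrink in response to the algorithm. In this paper, we prove that for every real-analytic model these sets can be followed along a path of uniformly bounded expected length. To our knowledge, even self-convergence was not previously known for this class, which includes neural networks with sigmoid or tanh activations. We assume that the model contains the true regression function, and we make no claim of computational efficiency.

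Sect. 2 describes the problem and the algorithm. Sect. 3 proves four lemmas and the main theorem. Sect. 4 shows that analyticity cannot be replaced by smoothness, and settles the case $\epsilon=0$ in the setting of [1]. Sect. 5 concludes.

## 2 Preliminaries

Let $D=[0,1]^d$ and let $X\subset\mathbb R^n$ be compact. We observe $z_t=(x_t,y_t)$, where
$$y_t=f(w^*,x_t)+\xi_t,\qquad x_t\in X, \tag{1}$$
and $w^*\in D$ is unknown. The empirical risk is
$$L_t(w)=\frac1t\sum_{i=1}^t\big(y_i-f(w,x_i)\big)^2 .$$
Put $\lambda_t=1+\log t$ and
$$e_t(w)=\max_{s\le t}\frac{s}{\lambda_s}\Big(L_s(w)-\min_D L_s\Big). \tag{2}$$
The function $e_t$ is determined by the data and is nondecreasing in $t$. For the analysis, we also write
$$h_i(w)=f(w,x_i)-f(w^*,x_i),\qquad F_t=\sum_{i\le t}h_i^2,\qquad G_t=\max_{s\le t}F_s/\lambda_s .$$

A *$j$-cube* is a closed axis-parallel cube of dimension $j$ in $\mathbb R^d$. Given an integer $k\ge2$, divide a $j$-cube $Q$ into $(2k)^j$ equal closed *cells*. The *walls* of $Q$ are its $j(2k+1)$ sections by the grid hyperplanes, including its facets. Each wall is a $(j-1)$-cube with the same side as $Q$.

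The algorithm runs in stages $k=2,3,\dots$. In stage $k$ it uses the sets
$$Z_t^j=\{w\in D:\ e_t(w)\le k^{d+1-j}\},\qquad 0\le j\le d, \tag{3}$$
and the following recursive procedure. The clock $t$ starts at 1 and is shared by all calls.

**Search$_k(Q)$.**

- If $Q=\{v\}$ is a point, then as long as $v\in Z_t^0$, output $w_t=v$ and increase $t$ by one. Then return.
- If $Q$ has dimension $j\ge1$, first call Search$_k$ on each wall in turn. Next list the cells that meet $Z_t^j$ at the current time. If there are at most $k$ of them, call Search$_k$ on each in turn. Then return.

The algorithm, which we call *walls-first search* (WFS), starts at the center $w_0$ of $D$ and runs Search$_2(D)$, Search$_3(D)$, and so on. It has no tuning parameters.

**Assumption 2.1:** The function $f$ is real-analytic on a neighborhood of $D\times X$.

**Assumption 2.2:** There are a filtration $\{\mathcal F_t\}$ and $\sigma>0$ such that $x_t$ is $\mathcal F_{t-1}$-measurable, $\xi_t$ is $\mathcal F_t$-measurable, and
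$$E[e^{u\xi_t}\mid\mathcal F_{t-1}]\le e^{\sigma^2u^2/2},\qquad u\in\mathbb R .$$

Thus $x_t$ may depend in any way on $w^*$, on past observations and on past estimates. Binary labels with conditional mean $f(w^*,x_t)$ satisfy Assumption 2.2.

## 3 Main results

We first show that the shape of $G_t$ is determined, up to a constant factor, by a bounded number of observations.

Let $\mathcal O_d$ be the ring of germs of holomorphic functions at $0\in\mathbb C^d$, with $\mathcal O_0=\mathbb C$. We use three classical facts [13]: this ring is Noetherian, Weierstrass division holds in it, and every ideal $J$ satisfies $\bigcap_N(J+\mathfrak m^N)=J$, where $\mathfrak m$ is the maximal ideal (Krull's theorem).

Call $\mathcal H\subset\mathcal O_d^p$ a *compact family* if $\mathcal H\subset\{u(\cdot,y):y\in Y\}$, where $Y$ is a compact subset of some $\mathbb C^l$ and $u$ is holomorphic near $\{0\}\times Y$. Compact families are preserved by finite unions, sums, products and taking components. The members of a compact family are holomorphic and uniformly bounded on a common polydisc.

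**Lemma 3.1:** For every compact family $\mathcal H\subset\mathcal O_d^p$, there are an integer $r$ and a compact family $\Gamma\subset\mathcal O_d$ with the following property. Every finite $A\subset\mathcal H$ has a subset $S$ with $|S|\le r$ such that each $a\in A$ can be written as
$$a=\sum_{s\in S}\gamma_s s,\qquad \gamma_s\in\Gamma .$$

*Proof.* We follow the classical proof that $\mathcal O_d$ is Noetherian, keeping all germs in compact families. The normalization in Step 2 is a device of Denef and van den Dries [14].

*Step 1: for fixed $d$, the case $p=1$ implies all $p$.* Apply the scalar case to the first components of the members of $A$. This gives $S_1\subset A$ of bounded size such that, for each $a\in A$, some vector
$$a'=a-\sum_{s\in S_1}\gamma_{a,s}s$$
has first component zero. The remaining components of $a'$ lie in a compact family in $\mathcal O_d^{p-1}$ that does not depend on $A$.

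By induction on $p$, there is $S_2\subset A$ of bounded size such that every $a'$ is a combination of the vectors $s'$, $s\in S_2$, with coefficients in a fixed compact family. Then $S_1\cup S_2$ works, since the resulting coefficients are formed by boundedly many sums and products.

For $d=0$ and $p=1$, take an element of largest modulus and let $\Gamma$ be the closed unit disc. It remains to treat $p=1$ in dimension $d\ge1$, assuming the lemma for all $p$ in dimension $d-1$.

*Step 2: normalization.* Let $h(w,x)$ define $\mathcal H$, and expand it near $(0,x_0)$ as $\sum_\alpha a_\alpha(x)w^\alpha$. The ideal $J$ generated by the germs of the $a_\alpha$ at $x_0$ is generated by those with $|\alpha|\le N$, for some $N$.

Group the terms of higher degree as $\sum_{|\beta|=N+1}w^\beta g_\beta(w,x)$. All Taylor coefficients of $g_\beta$ with respect to $w$ belong to $J$. By Krull's theorem, $g_\beta$ lies in the ideal generated by $J$ in the ring of germs at $(0,x_0)$. Hence, near this point,
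$$h(w,x)=\sum_{|\alpha|\le N}a_\alpha(x)\big(w^\alpha+v_\alpha(w,x)\big),\qquad v_\alpha=O(|w|^{N+1}),$$
with holomorphic $v_\alpha$.

Write $(a_\alpha(x))_{|\alpha|\le N}=cb$, where $c\ge0$ and $|b|=1$. For every unit vector $b$, the germ $\sum_\alpha b_\alpha(w^\alpha+v_\alpha(w,x))$ is nonzero, because its Taylor polynomial of degree $N$ is nonzero. Cover the parameter set by finitely many small closed balls. We obtain a compact set $Y$ and a function $u$, holomorphic near $\{0\}\times Y$, such that:

- $u(\cdot,y)\ne0$ for **every** $y\in Y$;
- each $a\in\mathcal H$ equals $c_a u(\cdot,y_a)$, with $y_a\in Y$ and with $c_a\ge0$ uniformly bounded.

*Step 3: division.* Fix $y_0\in Y$. After a linear change of the variables $w=(w',w_d)$, the function $w_d\mapsto u(0,w_d,y_0)$ vanishes at $0$ to a finite order $\nu\ge0$. For any $y_1\in Y$, Weierstrass division at $(0,y_0,y_1)$ gives
$$u(w,y')=q(w,y,y')\,u(w,y)+\sum_{i<\nu}\rho_i(w',y,y')\,w_d^{\,i}, \tag{4}$$
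with holomorphic $q$ and $\rho_i$.

Finitely many neighborhoods of points $y_1$ cover $Y$. So $y_0$ has a neighborhood $Y_0$ such that, for $y\in Y_0$ and $y'\in Y$, the germs $q$ and $(\rho_i)_{i<\nu}$ in (4) lie in fixed compact families. Cover $Y$ by finitely many such sets $Y_0$.

Given $A$, choose $s\in A$ with the largest $c_s$. If $c_s=0$, there is nothing to prove. Otherwise choose a set $Y_0$ containing $y_s$. Multiplying (4) by $c_a$, with $y=y_s$ and $y'=y_a$, gives
$$a=q_a s+\sum_{i<\nu}\rho_{a,i}w_d^{\,i},\qquad q_a=\frac{c_a}{c_s}\,q(\cdot,y_s,y_a).$$
Since $c_a/c_s\le1$, both $q_a$ and $\rho_a=(\rho_{a,i})_{i<\nu}\in\mathcal O_{d-1}^{\nu}$ lie in compact families that depend only on $Y_0$.

By the induction hypothesis, there is $S'\subset A$ of bounded size such that $\rho_a=\sum_{b\in S'}\gamma_{a,b}\rho_b$, with coefficients in a fixed compact family. If $\nu=0$, take $S'$ empty. Then
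$$a=q_as+\sum_{b\in S'}\gamma_{a,b}(b-q_bs).$$
Thus $S'\cup\{s\}$ works. There are finitely many choices of $Y_0$, so $r$ and $\Gamma$ can be chosen independently of $A$. □

The next lemma passes from this algebraic statement to sums of squares. It uses the sensitivities of Langberg and Schulman [15]. Varadarajan and Xiao [16] bounded their sum by means of small subsets that control a maximum, losing a logarithm of the sample size. We avoid that loss with exponential weights, a technique familiar from streaming algorithms [17].

**Lemma 3.2:** Under Assumption 2.1, there are constants $\kappa\ge1$ and $m_0$, depending only on $f$ and $X$, with the following property. For all $t$, $w^*$ and $x_1,\dots,x_t$, there is a function $H_t$ such that
$$H_t\le G_t\le\kappa H_t\quad\text{on }D, \tag{5}$$
and $\{H_t\le b\}\cap Q$ has at most $m_0$ connected components for every $b$ and every cube $Q\subset D$ of any dimension.

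*Proof.* At each point of $D$, the germs of
$$c\big(f(\cdot,x)-f(w^*,x)\big),\qquad (c,w^*,x)\in[0,1]\times D\times X,$$
form a compact family. The identities in Lemma 3.1 hold on a fixed polydisc, where their coefficients are uniformly bounded. Cover $D$ by finitely many such polydiscs, and take the union of the selected subsets.

After rescaling the weights, we obtain constants $r,C\ge1$ with the following property. For any finite list of regressors and any weights $c_i\ge0$, there is an index set $S$ with $|S|\le r$ such that
$$\max_i c_ih_i(w)^2\le C\max_{i\in S}c_ih_i(w)^2,\qquad w\in D. \tag{6}$$

Fix $s\le t$ and discard the indices $i$ with $h_i\equiv0$. For $i\le s$, put
$$\tau_i=\sup_{w:F_s(w)>0}\frac{h_i(w)^2}{F_s(w)},$$
and choose a point $v_i$ where the ratio is at least $\tau_i/2$. Let $E_1,\dots,E_s$ be independent exponential variables of mean one, and define the event
$$A_i=\Big\{\frac{h_i(v_i)^2}{E_i}>C\max_{j\ne i}\frac{h_j(v_i)^2}{E_j}\Big\}.$$
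The formula for the minimum of independent exponential variables gives
$$P(A_i)=\frac{h_i(v_i)^2/C}{h_i(v_i)^2/C+\sum_{j\ne i}h_j(v_i)^2}\ge\frac{\tau_i}{2C}.$$
Apply (6) with $c_i=1/E_i$. If $A_i$ occurs, then $i$ must belong to $S$. So at most $r$ of these events occur at once, and $\sum_i\tau_i\le2Cr$. Consequently,
$$\max_{i\le s}\frac{h_i^2}{\tau_i}\le F_s\le2Cr\max_{i\le s}\frac{h_i^2}{\tau_i}.$$

Divide by $\lambda_s$, take the maximum over $s\le t$, and apply (6) once more. This gives (5) with $\kappa=2C^2r$, where $H_t$ is a maximum of at most $r$ functions of the form $c\,h_i^2$. An empty maximum is zero.

Finally, we use uniform finiteness [18]: the members of a family definable in an o-minimal structure have a bounded number of connected components. Polynomials and restrictions of analytic functions to compact boxes generate such a structure. Enlarge $X$ to a finite union of boxes on which Assumption 2.1 still holds. The sets $\{H_t\le b\}\cap Q$ then belong to one definable family, whose parameters are $w^*$, $b$, $Q$, and $r$ regressors with their weights. This gives $m_0$. □

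We now analyze the search. Recursion on coordinate hyperplanes was used by Bansal et al. [9], where convexity leaves a single orthant to explore. Here up to $k$ cells remain, but their sides sum to at most half the original side.

**Lemma 3.3:** Let $Q_0$ be a $d$-cube of side $s$. Run Search$_k(Q_0)$ with any sets $Z_t^j$ that decrease in both $t$ and $j$. Suppose that, for each $t$, every sufficiently small cube in $Q_0$ that meets $Z_t^1$ is contained in $Z_t^0$. Then:

(i) Only finitely many calls begin at each time $t$.

(ii) The outputs lie, in order, on a path of length at most $\sqrt d\,d!\,(9k)^d s$. This path starts at the center of $Q_0$, and ends there if the call returns.

(iii) Suppose also that, for every $t$, every $j\ge1$ and every $j$-cube $Q\subset Q_0$,
$$Z_t^j\cap Q\ \text{ is covered by at most $k$ connected subsets of }\ Z_t^{j-1}\cap Q. \tag{7}$$
Then a call on a $j$-cube $Q$ can return at time $t$ only if $Q\cap Z_t^j=\emptyset$.

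*Proof.* (i) Suppose the statement first fails at time $t$. Each call makes boundedly many direct calls. By König's lemma, there is an infinite chain of calls begun at time $t$, each made by the preceding one.

Along this chain the dimension is eventually a constant $j\ge1$. From then on the cubes meet $Z_t^j$ and their sides tend to zero, so one of them lies in $Z_t^0$. Passing repeatedly to the first wall of this cube reaches a point of $Z_t^0$. The clock therefore advances before the next cube in the chain is called, a contradiction.

(ii) At each call, move from the center of the calling cube to the center of the called cube, and move back on return. For a calling cube of side $s'$, these two moves cost at most $\sqrt d\,s'$.

Let $a_j=j!\,(9k)^j$. We claim that every finite initial part of the path for a $j$-cube of side $s'$ has length at most $(a_j-1)\sqrt d\,s'$. This is clear for $j=0$. By induction on the number of calls, the length divided by $\sqrt d\,s'$ is at most
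$$j(2k+1)a_{j-1}+k+k\,\frac{a_j-1}{2k}\le a_j-1 .$$
The first term accounts for the walls and the other two for the cells. The inequality follows from $a_j=9jk\,a_{j-1}$.

(iii) Use induction on the finite tree of calls made by a call that returns. The statement is immediate for a point. For a $j$-cube, once the calls on its walls have returned, the walls are disjoint from $Z_t^{j-1}$. Each connected subset of $Z_t^{j-1}\cap Q$ then lies in the relative interior of one cell. By (7), at most $k$ cells are listed, so all listed cells are searched. When these calls have returned, no cell meets the current set $Z_t^j$. □

The last lemma is a standard martingale estimate.

**Lemma 3.4:** Under Assumptions 2.1 and 2.2, there is a random variable $B\ge0$ such that
$$\Big|2\sum_{i\le t}h_i(w)\xi_i\Big|\le\tfrac12F_t(w)+B\lambda_t\qquad\text{for all }t\ge1,\ w\in D. \tag{8}$$
Moreover, $P(B>c(1+u))\le e^{-u}$ for all $u\ge0$, where $c$ depends only on $f$, $X$ and $\sigma$.

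*Proof.* For fixed $w$ and either sign, the variable
$$\exp\Big(\pm\frac1{2\sigma^2}\sum_{i\le t}h_i(w)\xi_i-\frac{F_t(w)}{8\sigma^2}\Big)$$
has expectation at most one. So the left side of (8) exceeds $F_t(w)/2+4\sigma^2v$ with probability at most $2e^{-v}$. Also, $P(|\xi_t|>\sigma\sqrt{2v})\le2e^{-v}$.

At time $t$, apply these bounds on the grid of mesh $1/t$, with
$$v=v_t=u+\log\big(8t^2(t+1)^d\big).$$
The total failure probability over all $t$ is at most $e^{-u}$. The $h_i$ are uniformly bounded and Lipschitz. Hence, outside the failure event, replacing $w$ by a nearest grid point changes both sums in (8) by $O(1+\sqrt{v_t})$. Since $v_t=O((1+u)\lambda_t)$, the smallest $B$ satisfying (8) has the stated tail. □

We can now prove the main theorem.

**Theorem 3.1:** Let Assumptions 2.1 and 2.2 hold, and let $\{w_t\}$ be generated by WFS. There are a constant $C$, depending only on $f$, $X$ and $\sigma$, and a random variable $R$ with
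$$P\big(R>C(1+u)^{d+1}\big)\le e^{-u},\qquad u\ge0,$$
such that, almost surely,
$$\sum_{t=1}^\infty|w_t-w_{t-1}|\le R. \tag{9}$$
In particular, $w_t$ converges to a limit $w_\infty\in D$. Furthermore, for every $t\ge1$,
$$L_t(w_t)-\min_D L_t\le R\lambda_t/t, \tag{10}$$
$$\sum_{i\le t}\big(f(w_\infty,x_i)-f(w^*,x_i)\big)^2\le R\lambda_t, \tag{11}$$
$$\sum_{i\le t}\big(f(w_{i-1},x_i)-f(w^*,x_i)\big)^2\le R\lambda_t^{d+2}. \tag{12}$$

*Proof.* *Step 1: the algorithm is well defined.* Since $e_t$ is uniformly continuous and $k\ge2$, the sets (3) satisfy the initial hypothesis of Lemma 3.3. Each stage therefore makes finitely many calls at time $t$. If $k^{d+1}\ge\max_D e_t$, the first point tried is accepted. Thus $w_t$ is produced after finitely many calls.

*Step 2: we compare $e_t$ with $G_t$.* By (1),
$$t\big(L_t(w)-L_t(w^*)\big)=F_t(w)-2\sum_{i\le t}h_i(w)\xi_i .$$
Lemma 3.4 gives $0\le t(L_t(w^*)-\min_D L_t)\le B\lambda_t$. It follows that
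$$e_t(w^*)\le B,\qquad \tfrac12G_t-B\le e_t\le\tfrac32G_t+2B. \tag{13}$$

*Step 3: we bound the number of stages.* Let $N$ be the least integer with $N\ge\max\{m_0,8\kappa,B\}$. For every $b\ge N$, inequalities (5) and (13) give
$$\{e_t\le b\}\subset\{H_t\le4b\}\subset\{e_t\le8\kappa b\}\subset\{e_t\le Nb\}.$$
Take $b=N^{d+1-j}$ for $1\le j\le d$. By Lemma 3.2, condition (7) holds in stage $N$. By (13), $w^*\in Z_t^d$ for every $t$ in that stage. So Lemma 3.3(iii) shows that stage $N$, if it is reached, never ends.

*Step 4: we prove (9), (10) and (11).* The paths in Lemma 3.3(ii) for successive stages join at $w_0$. Their total length is at most $\sqrt d\,d!\,9^dN^{d+1}$, which gives (9).

Every output satisfies $e_t(w_t)\le N^{d+1}$, which gives (10). By (13), it also gives
$$F_s(w_t)\le4N^{d+1}\lambda_s,\qquad s\le t. \tag{14}$$
Letting $t\to\infty$ gives (11).

*Step 5: we prove (12).* We use the determinant argument of [3]. Fix $T$. The functions $f(\cdot,x)$ are holomorphic and uniformly bounded on a fixed complex neighborhood of $D$, so their Chebyshev coefficients decay geometrically. Hence
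$$|h_i(w)-a_i^\top\Phi(w)|\le1/T,\qquad w\in D,$$
where $\Phi$ is a vector of $q=O(\lambda_T^d)$ tensor Chebyshev polynomials, $|\Phi|^2\le q$, and $|a_i|=O(1)$.

Put $V_t=I/q+\sum_{i\le t}a_ia_i^\top$. For $t\le T$, inequality (14) and the boundedness of $h_t$ yield
$$\Phi(w_{t-1})^\top V_t\,\Phi(w_{t-1})\le3+2F_t(w_{t-1})=O(N^{d+1}\lambda_T).$$
Also,
$$\sum_{t\le T}a_t^\top V_t^{-1}a_t=\sum_{t\le T}\Big(1-\frac{\det V_{t-1}}{\det V_t}\Big)\le\log\frac{\det V_T}{\det V_0}=O(q\lambda_T).$$
By the Cauchy–Schwarz inequality, $\sum_{t\le T}h_t(w_{t-1})^2=O(N^{d+1}\lambda_T^{d+2})$.

Take $R$ to be a sufficiently large constant times $N^{d+1}$. Its tail bound follows from Lemma 3.4. □

**Remark 1:** Every moment of the total path length is bounded uniformly over $w^*$ and over all feedback laws. A version that converges in finitely many steps is obtained by updating the reported estimate only when $w_t$ is at distance at least $\epsilon$ from it. This version makes at most $R/\epsilon$ updates and stops within $\epsilon$ of $w_\infty$.

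**Remark 2:** The theorem transfers to any image of $D$ under an analytic map, such as a box or a ball. For bounded regressors, it covers the logistic and sigmoid models used in [1], as well as multilayer networks with analytic activations.

For stationary data, let $L(w)=E(y_1-f(w,x_1))^2$ be the expected risk.

**Corollary 3.1:** If, in addition, $\{z_t\}$ is stationary and either ergodic or \*-mixing, then $L(w_\infty)=\min_D L$ almost surely.

*Proof.* Assumption 2.2 gives $L(w)-\min_D L=E\,h_1(w)^2$. By the ergodic theorem, or the strong law quoted in [1], $F_t(w)/t$ converges to this quantity on a countable dense set. The functions $F_t/t$ are uniformly Lipschitz, so the convergence is uniform on $D$. Now apply (11). □

Lemma 3.3 also removes convexity from the theorem of [9], for sets of bounded complexity.

**Corollary 3.2:** Let $\mathcal K$ be a family of closed subsets of $\mathbb R^d$ definable in an o-minimal structure. For example, $\mathcal K$ may consist of all sets given by a bounded number of nonstrict polynomial inequalities of bounded degree. There are a constant $C$ and a deterministic online rule with the following property. For every $w_0$ and all nonempty sets $K_1\supset K_2\supset\cdots$ in $\mathcal K$, the rule chooses $w_t\in K_t$ such that
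$$\sum_{t\le T}|w_t-w_{t-1}|\le C\operatorname{dist}(w_0,K_T)\qquad\text{for every }T .$$

*Proof.* Stay at $w_0$ until it is excluded, and renumber so that $\delta=\operatorname{dist}(w_0,K_1)>0$. Let $Z_t^0$ be the closed $2^{-t}\delta$-neighborhood of $K_t$. For $j\ge1$, let $Z_t^j$ be the closed neighborhood of half that radius. By uniform finiteness, (7) holds for some $k$ depending only on $\mathcal K$.

Run Search$_k$ on the cubes centered at $w_0$ with sides $\delta,2\delta,4\delta,\dots$. A call on a cube of side at least $2\operatorname{dist}(w_0,K_T)$ cannot return by time $T$. The sides used up to that time therefore sum to at most $8\operatorname{dist}(w_0,K_T)$. Apply Lemma 3.3(ii), and replace each output by a nearest point of $K_t$. This adds at most $2\delta$ to the length. □

## 4 Examples

This section examines the assumptions. First, analyticity cannot be weakened to smoothness, even without noise.

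**Claim 4.1:** There is a $C^\infty$ model with $d=2$ and the following property. For every estimator, possibly randomized, there are $w^*$ and a feedback law such that, almost surely, either the path length is infinite or $\liminf_t F_t(w_\infty)/t>0$.

*Proof.* Let $\psi(u)=e^{-1/u}$ for $u>0$, and $\psi(u)=0$ otherwise. For $x=(a,\rho)\in D\times[0,1]$, put
$$f(w,x)=\psi(\rho^2-|w-a|^2),\qquad \xi_t=0 .$$
Draw $w^*$ uniformly from $D$. Let $s_n=2^{-3^n}$, and let $Q_n$ be the grid square of side $s_n$ that contains $w^*$.

The feedback proceeds in phases $n=1,2,\dots$. In phase $n$, if $\operatorname{dist}(w_t,Q_n)\ge s_n$, set $x_{t+1}=(w_t,s_n)$. Otherwise set $x_{t+1}=(w_t,0)$ and pass to the next phase. Every response $y_t$ is zero.

Condition on $Q_{n-1}$ and on the random seed of the estimator. This determines the earlier phases, and also the path that would be followed if phase $n$ never ended. The first unit of length of that path comes within $s_n$ of at most $c/s_n$ squares, for an absolute constant $c$. The square $Q_n$ is uniform among $s_{n-1}^2/s_n^2$ squares. So the probability that phase $n$ ends after length at most one is at most
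$$c\,s_n/s_{n-1}^2=c\,s_{n-1}.$$

By the Borel–Cantelli lemma, finite total length almost surely implies that some phase $n$ never ends. In that case $h_t(w_\infty)\to\psi(s_n^2)>0$. Fubini's theorem now gives a fixed $w^*$ with the stated property. □

We next return to the setting of [1]. The loss $\ell(w,z)$ is bounded and uniformly Lipschitz in $w$. The data are stationary and unaffected by the algorithm, and no model of the form (1) is assumed. Let $L_t$ and $L$ denote the corresponding empirical and expected risks. Two mixing conditions appear in [1]. Both require, for all large $m$ and all $A\in\sigma(z_1,\dots,z_n)$,
$$|P(A\cap A')-P(A)P(A')|\le\phi(m)P(A)P(A'),\qquad \phi(m)\to0 .$$
For *strong $\phi$-mixing*, $A'$ ranges over $\sigma(z_i:i\ge n+m)$. For \*-mixing, it ranges only over $\sigma(z_{n+m})$. Exact convergence is possible under the first condition and impossible under the second.

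**Claim 4.2:** There is a randomized algorithm that, for every stationary strong $\phi$-mixing sequence, almost surely has finite path length and converges to a minimizer of $L$. It does not need to know $\phi$.

*Proof.* Let $v_n$ be the $L^2$ norm of $n(L_n(w)-L(w))$. Fix $m$ with $2+2\phi(m)\le2^{3/2}$. Separating two blocks by a gap of length $m$ and using the covariance inequality [19]
$$|\operatorname{Cov}(U,V)|\le\phi(m)E|U|\,E|V|$$
gives $v_{2n}\le2^{3/4}v_n+O(m)$. Thus $\operatorname{Var}L_{2^k}(w)=O(2^{-k/2})$, uniformly in $w$.

Put $\delta_k=2^{-k/(2d+6)}$. By Chebyshev's inequality, an error larger than $\delta_k$ occurs somewhere on a $\delta_k$-net with probability $O(\delta_k)$. Therefore $\sup_D|L_{2^k}-L|=O(\delta_k)$ almost surely. Define
$$W_k^b=\{w\in D:\ L_{2^i}(w)\le\min_D L_{2^i}+b\delta_i\ \text{ for all }i\le k\}.$$
At time $2^k$, use the least positive integer $b$ for which $W_k^b$ is nonempty. This integer is almost surely eventually constant. For its final value, $\bigcap_kW_k^b$ consists of minimizers of $L$.

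To select a point, we use a hierarchical form of the harmonic-sum argument in [20]. Divide $D$ recursively into $M^d$ equal cubes, and order each set of siblings independently and uniformly at random. Repeatedly descend to the first child that meets $W_k^b$, and output the limiting point until time $2^{k+1}$.

Fix $b$ and the data. A child can be used only if it precedes every sibling that meets $W_k^b$ for at least as long as it does. So the expected number of cubes ever used at depth $n$ is at most $H^n$, where $H=1+d\log M$. A move whose branch first changes at depth $n+1$ enters a new cube at that depth, and has length at most $\sqrt d\,M^{-n}$. The expected total length is therefore at most
$$\sqrt d\sum_{n\ge0}H^{n+1}M^{-n},$$
which is finite for large $M$. The limit lies in $\bigcap_kW_k^b$. □

The random ordering helps here because the data cannot react to it. Claim 4.1 shows that it does not suffice under feedback.

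**Claim 4.3:** Let $D=[0,1]$, $z\in\{-1,1\}$ and $\ell(w,z)=-wz$. No algorithm, even a randomized one, converges almost surely to a minimizer of $L$ for every stationary ergodic \*-mixing sequence.

*Proof.* Suppose such an algorithm exists. We use a diagonal construction of the kind common in inference for ergodic processes [21]. Let $U_t$ be uniform on $[0,1]$ and let $g_{j,t}$ be standard normal, all independent. The *sequence with bias* $b_t$ is defined by $z_t=1$ if and only if $U_t\le(1+b_t)/2$. Put
$$\eta_j(t)=\operatorname{sign}(g_{j,t}+\dots+g_{j,t+m_j-1}).$$
We choose $a_j$, $T_j$ and $m_j$ inductively, starting with $a_1=1/4$ and $T_0=0$.

The sequences $z^{j,\pm}$ with biases $\sum_{i<j}a_i\eta_i(t)\pm a_j$ are finitely dependent. Their unique minimizers are $1$ and $0$, respectively. Choose $T_j>T_{j-1}$ so that $w_{T_j}>2/3$ on $z^{j,+}$ and $w_{T_j}<1/3$ on $z^{j,-}$, each with probability at least $1-2^{-j}$. Next choose $m_j$ so large that $\eta_j$ is constant on $[1,T_j]$ with probability at least $1-2^{-j}$. Finally set
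$$a_{j+1}=\min\{a_j/2,\ 2^{-j-1}/T_j\}.$$

Let $z$ have bias $\sum_ja_j\eta_j(t)$. It is a stationary function of an i.i.d. sequence, hence ergodic, and its one-dimensional marginal is uniform. If $m_j\le m$, then $\eta_j(n+m)$ is independent of $z_1,\dots,z_n$. So $z$ is \*-mixing, with $\phi(m)=\sum_{j:m_j>m}a_j$.

Except with probability $2^{1-j}$, the sequence $z$ agrees on $[1,T_j]$ with $z^{j,\eta_j(1)}$. By the Borel–Cantelli lemma, for all large $j$ we have $w_{T_j}>2/3$ when $\eta_j(1)=1$, and $w_{T_j}<1/3$ otherwise. The signs $\eta_j(1)$ are independent and fair. Thus $w_t$ diverges almost surely, a contradiction. □

## 5 Conclusion

We have shown that, for real-analytic regression models, the global minimum of the empirical risk can be tracked to within $O(\log t/t)$ along a path of bounded expected length, under arbitrary feedback. This gives self-convergence without linearity or excitation, and the conclusion fails for smooth models. For general losses, the tolerance $\epsilon$ in [1] cannot be removed under \*-mixing, but it can be removed under strong $\phi$-mixing.

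The constants in Lemma 3.2 come from compactness and are not explicit, and WFS requires global optimization over cubes. It remains open to find effective constants and efficient implementations for particular networks, and to allow unbounded regressors.
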